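# MEAN VALUE INEQUALITIES FOR TWO SETS: ONE SUBGRADIENT OR A RIDGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Clarke–Ledyaev inequality compares the value of a lower semicontinuous function at a point of a Hilbert space with its values near a closed bounded convex set. We replace the point by a compact convex set $X$ on which the function is bounded above. Then either a single proximal subgradient satisfies the inequality in all directions leading from one set to the other, or the function has a *ridge*, a first-order singularity whose index lies between $1$ and $\dim X$. Ridges are absent from sums of convex and Fréchet differentiable functions, even when the derivative is discontinuous. For locally Lipschitz functions and two compact convex sets in $\mathbb R^n$, the method gives the inequality, up to an arbitrarily small error, with the Michel–Penot subdifferential in place of Clarke's.

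## 1. INTRODUCTION

This article is concerned with the regularity that a function needs if one gradient is to account for its growth between two sets. The model statement is the following. If $X$ and $Y$ are compact convex subsets of $\mathbb R^n$ and $r<\min_Y f-\max_X f$, then at some point $z$ of the convex hull of $X\cup Y$,

$$(1.1)\qquad r<\langle f'(z),y-x\rangle\quad\forall x\in X,\ \forall y\in Y.$$

Clarke and Ledyaev proved two theorems of this kind. In the main theorem of [5], $X$ is a point, $f$ is merely lower semicontinuous on a Hilbert space, and $f'(z)$ is replaced by a proximal subgradient. In [4], $X$ is a set, but $f$ is locally Lipschitz and $f'(z)$ is replaced by an element of Clarke's generalized gradient. The latter gives (1.1) for continuously differentiable $f$. It does not do so for differentiable $f$, since the generalized gradient may contain more than the derivative. For differentiable functions, [5, Theorem 7.1] treats pairs of sets having a "focal point", a condition that fails already for two skew segments in $\mathbb R^3$.

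The theorem for a point and a set has since been carried to Banach spaces and other subdifferentials [16], [1], [6], and freed of its hypothesis that $f$ be bounded below [10], [7]. Two sets appear in [6], but the quantity estimated there is $\inf_Y\zeta-\inf_X\zeta$, which does not control all the directions $y-x$. The two-set theorem of [4] has been developed into duality and sandwich theorems for smooth or Lipschitz functions [12], [11], [2].

We extend the main theorem of [5] to two sets, keeping both the lower semicontinuous function and the single proximal subgradient. There is an obstruction to doing so, and we show that it is always visible to first order at one point. It cannot occur when $X$ is a singleton, nor when $f$ is convex to first order at each point. In particular, (1.1) holds for every differentiable function on $\mathbb R^n$. We know of no earlier proof of this, even for $n=3$.

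Section 2 states the main result (Theorem 2.1) and derives it from a theorem on closed sets, which is proved in Section 3. Section 4 treats differentiable functions. Section 5 shows that, for Lipschitz functions, Clarke's generalized gradient can be replaced by a smaller subdifferential.

Our notation is as follows. $H$ is a real Hilbert space, $E$ a real Banach space, and $B$ the closed unit ball of the space at hand. Products carry the Euclidean product norm. For convex sets $X$ and $Y$, $[X,Y]$ is the convex hull of $X\cup Y$. We write $W'\Subset W$ if $W'+\delta B\subset W$ for some $\delta>0$. The epigraph of $f$ is $\operatorname{epi}f$. If $f(z)$ is finite, $\zeta\in\partial^\pi f(z)$ means that for some $\sigma\ge0$ and all $u$ near $z$,

$$f(u)\ge f(z)+\langle\zeta,u-z\rangle-\sigma\|u-z\|^2 .$$

Finally, $\tilde H^i(S)$ is the reduced Čech cohomology of a metric space $S$, with integer coefficients. By convention $\tilde H^{-1}(S)$ is $\mathbb Z$ if $S$ is empty and $0$ otherwise. These groups are homotopy invariant, and they all vanish when $S$ is nonempty and convex.

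## 2. THE MAIN RESULT

Let $f:H\to(-\infty,\infty]$ be lower semicontinuous. Let $X$ and $Y$ be nonempty convex subsets of $H$, with $X$ compact and $Y$ closed and bounded. Suppose that $\sup_X f<\infty$, and set

$$\hat r(Y,X):=\lim_{\delta\downarrow0}\ \inf_{Y+\delta B}f-\sup_X f,\qquad m:=\inf_{\tau\in[0,1],\,y\in Y}\ \sup_{x\in X}f((1-\tau)x+\tau y).$$

When $Y$ is compact, $\hat r(Y,X)=\min_Yf-\sup_Xf$. When $X=\{x\}$, $m=\inf_{[x,Y]}f$.

**Definition 2.1.** Let $j\ge1$ be an integer. The function $f$ has a *ridge of index $j$* at $z$ if there are a point $p=(z,s)\in\operatorname{epi}f$ and bounded open convex sets $W'\Subset W$ in $H\times\mathbb R$ such that the restriction map

$$\tilde H^{j-1}\big(\operatorname{epi}f\cap(p+hW)\big)\to\tilde H^{j-1}\big(\operatorname{epi}f\cap(p+hW')\big)$$

is nonzero for all sufficiently small $h>0$. We say that $(W',W)$ *detects* the ridge.

For $j=1$ this says that the larger set splits into two relatively open parts, each of which meets the smaller set. Thus $-|u|$ has a ridge of index $1$ at the origin of $\mathbb R$, while $|u|$ has no ridge.

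**Theorem 2.1.** *Let $r<\hat r(Y,X)$, $\epsilon>0$ and $\mu>m$. Then there is a point $z\in[X,Y]+\epsilon B$, with $f(z)<\mu+|r|$, at which at least one of the following holds.*

(a) *There is $\zeta\in\partial^\pi f(z)$ such that*

$$r<\langle\zeta,y-x\rangle\quad\forall x\in X,\ \forall y\in Y.$$

(b) *The function $f$ has a ridge of some finite index $j$, $1\le j\le\dim X$, detected by sets satisfying*

$$(Y-X)\times\{r\}\Subset W'\Subset W\subset\big((Y-X)\times\{r\}\big)+\epsilon B .$$

When $X$ is a point, (b) is impossible, and we recover Theorem 2.1 of [5], including its bound on $f(z)$. For general $X$, a pointwise condition on $f$ excludes (b).

**Definition 2.2.** Let $f(z)$ be finite. We call $f$ *convex to first order* at $z$ if $f=\psi+g$ on a neighborhood of $z$, where $\psi:H\to(-\infty,\infty]$ is convex, and $g$ is real-valued and continuous, with $g(z)=0$ and $g(u)=o(\|u-z\|)$.

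**Proposition 2.1.** *If $f$ is convex to first order at $z$, then it has no ridge at $z$.*

*Proof.* Let $p=(z,s)\in\operatorname{epi}f$, let $W'\Subset W$ be bounded open convex sets, and choose a convex set $W''$ with $W'\Subset W''\Subset W$. Over a neighborhood of $z$, the homeomorphism $\Phi(u,s')=(u,s'-g(u))$ carries $\operatorname{epi}f$ onto $\operatorname{epi}\psi$. Both $\Phi$ and $\Phi^{-1}$ move the points of $p+hW$ by $o(h)$. For small $h$, the inclusion in Definition 2.1 therefore factors as

$$\operatorname{epi}f\cap(p+hW')\xrightarrow{\ \Phi\ }\operatorname{epi}\psi\cap(p+hW'')\xrightarrow{\ \Phi^{-1}}\operatorname{epi}f\cap(p+hW).$$

The middle set is convex, so its reduced cohomology vanishes in nonnegative degrees. □

**Corollary 2.1.** *In the setting of Theorem 2.1, let $f$ be convex to first order at each point of $[X,Y]+\epsilon B$ at which it is finite. Then* (a) *holds. This is so, in particular, if*

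$$f=\psi+\varphi\circ F,$$

*where $\psi:H\to(-\infty,\infty]$ is lower semicontinuous and convex, $F:H\to E$ is Fréchet differentiable, and $\varphi:E\to\mathbb R$ is continuous and convex.*

For the last assertion, take $\psi(u)+\varphi(F(z)+F'(z)(u-z))$ as the convex part at $z$, and use the fact that $\varphi$ is locally Lipschitz. This class contains the differentiable functions and their finite maxima.

**Example 2.1.** Alternative (b) cannot be omitted, and its bound on $j$ cannot be lowered. Let $k\ge1$, $H=\mathbb R^k\times\mathbb R$, and

$$f(u,t)=t-\|u\|,\qquad X=\{(u,0):\|u\|\le1\},\qquad Y=\{(0,1)\}.$$

Then $\hat r(Y,X)=1$. Take $r=1/2$ and $\epsilon<1/4$. The only proximal subgradients of $f$ are the vectors $\zeta=(-e,1)$ with $\|e\|=1$. For $x=(-e,0)$ we have $\langle\zeta,y-x\rangle=0$, so (a) fails everywhere.

A ridge can occur only at a point $p=(0,t_0,t_0)$, by Proposition 2.1 and because points above the graph are interior to $\operatorname{epi}f$. For such $p$, and for $W$ as in (b), the set $\operatorname{epi}f\cap(p+hW)$ is a rescaled copy of

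$$\{(u,t,s)\in W:\ \|u\|\ge t-s\}.$$

Since $t-s>0$ on $W$, we have $u\ne0$ on this set. Moving $(u,t,s)$ linearly to $(u/\|u\|,1,1/2)$ is a deformation retraction of the set onto a $(k-1)$-sphere. Hence (b) holds only with $j=k=\dim X$.

Here is the idea behind the proof. Push $X$ forward with velocities in $Y-X$, letting $f$ grow at rate at most $r$. If this could be done continuously for unit time, some point would arrive at $Y$, contrary to $r<\hat r(Y,X)$. So the motion is obstructed for some family of points, and we consider the least dimension in which this happens. Families of lower dimension move freely. This lets us carry the obstruction from arbitrarily near a point $p$ out to any small distance $h$ along a cone, where first-order information at $p$ can see it.

The precise form of this argument is the following theorem.

**Theorem 2.2.** *Let $K$ be a closed subset of a Banach space $E$. Let $X\subset K$ be nonempty, compact and convex, and let $Y$ be nonempty, bounded and convex, with $\operatorname{dist}(K,Y)>0$. Put $D=Y-X$ and let $\epsilon>0$.*

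*Then there exist $p\in K\cap([X,Y]+\epsilon B)$, an integer $j$ with $0\le j\le\dim X$, a number $h_0>0$, and bounded open convex sets*

$$D\Subset W'\Subset W\subset D+\epsilon B$$

*with the following property. If*

$$T=\{(h,w)\in(0,h_0)\times W:\ p+hw\in K\},\qquad T_h=T\cap(\{h\}\times W'),$$

*then some class $\alpha\in\tilde H^{j-1}(T)$ has nonzero restriction to $T_h$ for every $h\in(0,h_0)$.*

For $j=0$ the conclusion says that $T$ is empty. To pass from this to a subgradient we use the original inequality, on a small scale.

**Theorem (Clarke–Ledyaev [5]).** *Let $X=\{x\}$, and let $f$ be bounded below on $[x,Y]+\delta B$ for some $\delta>0$. Given $r<\hat r(Y,\{x\})$ and $\epsilon>0$, there are $z\in[x,Y]+\epsilon B$ and $\zeta\in\partial^\pi f(z)$ with $r<\langle\zeta,y-x\rangle$ for all $y\in Y$ and $f(z)<\inf_{[x,Y]}f+|r|+\epsilon$.*

*Proof of Theorem 2.1.* Put $c=\sup_Xf$, $D=Y-X$ and $r^+=\max(r,0)$. We first prove the theorem with the bound on $f(z)$ replaced by

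$$(2.1)\qquad f(z)<c+r^++\epsilon .$$

The closed set $K=\operatorname{epi}f$ contains $X\times\{c\}$. It lies at positive distance from $Y\times\{c+r\}$, since $r<\hat r(Y,X)$. Apply Theorem 2.2 to these three sets with $\epsilon/2$. We obtain $p=(z_0,s)$ with

$$z_0\in[X,Y]+(\epsilon/2)B,\qquad f(z_0)\le s\le c+r^++\epsilon/2 .$$

*Case 1: $j\ge1$.* The restriction from $T$ to $T_h$ factors through $T\cap(\{h\}\times W)$. Hence (b) and (2.1) hold at $z=z_0$.

*Case 2: $j=0$.* Now $T$ is empty. Thus for some $\delta>0$ and all $h\in(0,h_0)$,

$$f(z_0+hw)>s+h(r+\delta)\ge f(z_0)+h(r+\delta)\quad\forall w\in D+\delta B .$$

It follows that $\hat r(z_0+hD,\{z_0\})>hr$. The set $D$ is closed, bounded and convex, and $f$ is bounded below near $z_0$. For small $h$ we may therefore apply the Clarke–Ledyaev theorem to $z_0$, $z_0+hD$, $hr$ and $\epsilon/4$. Taking $h$ so small that also $hD\subset(\epsilon/4)B$ and $h|r|\le\epsilon/4$, we obtain $z$ and $\zeta\in\partial^\pi f(z)$ with

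$$\|z-z_0\|\le\epsilon/2,\qquad f(z)<f(z_0)+\epsilon/2,\qquad hr<\langle\zeta,hd\rangle\quad\forall d\in D .$$

This gives (a) and (2.1).

It remains to obtain the bound involving $\mu$. Decreasing $\epsilon$, we may assume that $\mu-\epsilon>m$. Choose $\tau\in[0,1]$ and $y\in Y$ such that $X'=(1-\tau)X+\tau y$ satisfies $c':=\sup_{X'}f<\mu-\epsilon$. If $c'\ge c+\tau r$, then $c+r^+\le c'+|r|$, and (2.1) suffices.

Suppose that $c'<c+\tau r$. Then $\tau<1$, because $f(y)>c+r$. The set $Y'=(1-\tau)Y+\tau y$ is contained in $Y$, so

$$\hat r(Y',X')\ge\hat r(Y,X)+c-c'>(1-\tau)r .$$

Moreover $Y'-X'=(1-\tau)D$, $[X',Y']\subset[X,Y]$ and $\dim X'=\dim X$. Apply what has been proved to $X'$, $Y'$, $(1-\tau)r$ and $(1-\tau)\epsilon$. Dividing the inequality in (a), or the sets in (b), by $1-\tau$ gives the required alternative at a point $z$ with $f(z)<c'+r^++\epsilon<\mu+|r|$. □

**Remark 2.1.** The Hilbert structure was used only in the appeal to [5]. Definitions 2.1 and 2.2 and Proposition 2.1 are valid in any Banach space. Theorem 2.1 and Corollary 2.1 consequently hold for every Banach space and subdifferential for which the quoted Clarke–Ledyaev theorem holds. By [6, Theorem 2], this includes all the subdifferentials called feasible there.

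## 3. PROOF OF THE GEOMETRIC VERSION

The proof of Theorem 2.2 borrows from microlocal sheaf theory. Open sets invariant under a cone, and the passage from local to global vanishing in Lemma 3, are modeled on the propagation theorems of Kashiwara and Schapira [9]. Treating one degree at a time is the idea behind the truncated microsupport of [8], and Vichery [15] has used the microsupport to define a subdifferential. Lemma 1 is a form of the Bishop–Phelps argument, on which [7] is also based. The step that yields information at a single point is Lemma 2.

We need only the following standard facts [3]. On a metric space $Z$, Čech cohomology is computed by a flabby resolution $(\mathcal C^j,\mathrm d)_{j\ge0}$ of the constant sheaf $\mathbb Z$. We put $\mathcal C^{-1}=0$. For open sets $U'\subset U$, let $\check H^j(U,U')$ be the cohomology of the complex of sections over $U$ that vanish on $U'$. In particular, $\check H^{-1}(U,U')=0$.

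(C1) For $j\ge0$ there is an exact sequence, natural under restriction,

$$\check H^{j-1}(U,U')\to\tilde H^{j-1}(U)\to\tilde H^{j-1}(U')\to\check H^j(U,U')\to\tilde H^j(U).$$

(C2) For open sets $U_1,U_2$, we have $\check H^j(U_1\cup U_2,U_2)\cong\check H^j(U_1,U_1\cap U_2)$.

(C3) A class in $\tilde H^j(U)$ restricts to zero on some neighborhood of any given point of $U$.

The reduced form of (C1), including the case of empty sets, comes from augmenting the complexes of sections over $U$ and $U'$ by $\mathbb Z$ in degree $-1$.

*Proof of Theorem 2.2.* We may assume that $k:=\dim X$ is finite. Otherwise take $0<\delta<\min\{\epsilon/2,\operatorname{dist}(K,Y)\}$ and a polytope $X'\subset X$ with $X\subset X'+\delta B$. For $Y'=Y+\delta B$ we have

$$D\subset Y'-X'\subset D+\delta B,\qquad [X',Y']\subset[X,Y]+\delta B,$$

so it suffices to treat $X'$, $Y'$ and $\epsilon/2$.

After a translation, $0$ lies in the relative interior $\operatorname{ri}X$. Let $V$ be the span of $X$ and $R=\max_X\|x\|$. Fix $\Delta\in(0,\epsilon)$ with $2\Delta<\operatorname{dist}(K,Y)$. For real $a\in[-1,k]$ choose $\lambda_a\in(0,1)$ and $\delta_a\in(0,\Delta]$, both strictly increasing in $a$, with $(1-\lambda_a)R<\delta_a$. Define

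$$P_a=\{(u,v)\in V\times E:\ -u\in\lambda_a\operatorname{ri}X,\ \operatorname{dist}(v,Y)<\delta_a\},\qquad W_a=\{u+v:(u,v)\in P_a\}.$$

These sets are bounded, open and convex, and for $a<b$,

$$(3.1)\qquad P_a\Subset P_b,\qquad D\Subset W_a\Subset W_b\subset D+\epsilon B .$$

To see that $D\Subset W_a$, write $y-x=-\lambda x+(y-(1-\lambda)x)$ with $\lambda$ slightly less than $\lambda_a$.

We work in $\mathbb E=\mathbb R\times V\times E$. For $\xi=(t,u,v)$ write $t(\xi)=t$ and $L\xi=u+v$. Set

$$\begin{aligned}
\Gamma_a&=\{\tau(1,q):\ \tau>0,\ q\in P_a\},\\
Z&=\{(t,u,v):\ 0\le t<1,\ \operatorname{dist}(v,tY)\le t\Delta,\ u+v\in K\},\\
\Omega&=\{\xi:\ t(\xi)<1,\ \operatorname{dist}(L\xi,[X,Y])<\epsilon\}.
\end{aligned}$$

Then $\Gamma_a$ is an open convex cone not containing $0$, $\Omega$ is open, and $Z$ is relatively closed in $\{t<1\}$.

Call a subset of $Z$ *$a$-open* if it has the form $Z\cap G$, with $G$ open in $\mathbb E$ and $G+\Gamma_a\subset G$. Unions and finite intersections of $a$-open sets are $a$-open. A $b$-open set is $a$-open whenever $a\le b$. Call $(U,U')$ an *$a$-pair* if $U'\subset U$ are $a$-open and the closure of $U\setminus U'$ in $\mathbb E$ lies in $\Omega$.

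Assume from now on that the conclusion of Theorem 2.2 is false. We shall prove by induction on $j=0,\dots,k$ that

$$(\mathrm S_j)\qquad \check H^j(U,U')=0\ \text{ for every $j$-pair }(U,U'),$$

and then contradict $(\mathrm S_k)$. The statement $(\mathrm S_{-1})$ is trivially true.

**Lemma 1.** *Let $(U,U')$ be an $a$-pair with $F:=U\setminus U'$ nonempty. Then there are $\xi\in F$ and $a$-open sets $O_n\subset U$ containing $\xi$ such that $\operatorname{diam}(O_n\cap F)\to0$. Moreover, $Z\cap(\xi+\Gamma_a)\subset U'$.*

*Proof.* Write $U=Z\cap G_0$ as in the definition, and fix $e\in\Gamma_a$ with $t(e)=1$. Suppose that $G_{n-1}$ is open, meets $F$, and satisfies $G_{n-1}+\Gamma_a\subset G_{n-1}$. Choose $\xi_n\in F\cap G_{n-1}$ with

$$t(\xi_n)>\sup_{F\cap G_{n-1}}t-1/n,$$

and then $\eta_n\in(0,1/n)$ with $\xi_n-2\eta_ne\in G_{n-1}$. Put $G_n=\xi_n-\eta_ne+\Gamma_a$. Then $\xi_n\in G_n$, and $\overline{G_n}\subset G_{n-1}$ because $\eta_ne+\overline{\Gamma_a}\subset\Gamma_a$.

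On $F\cap G_n$ the coordinate $t$ exceeds its value at the vertex of $G_n$ by less than $2/n$. Since $P_a$ is bounded, $\operatorname{diam}(F\cap G_n)\to0$. Hence $\xi_n$ converges to a point $\xi$ belonging to every $G_n$. As $\xi\in\overline F\subset\Omega$, we have $\xi\in Z$, and so $\xi\in U$. As $U'$ is open in $Z$, we have $\xi\notin U'$. Take $O_n=Z\cap G_n$.

A point of $Z\cap(\xi+\Gamma_a)$ lies in every $O_n$ and differs from $\xi$. It therefore lies in $U\setminus F=U'$. □

**Lemma 2.** *Let $0\le j\le k$ and assume $(\mathrm S_{j-1})$. Let $U'$ be $j$-open, and let $\xi\in Z\cap\Omega$ satisfy $Z\cap(\xi+\Gamma_j)\subset U'$. If $N$ is an open neighborhood of $\xi$ in $Z$, then each class in $\check H^j(N,N\cap U')$ restricts to zero on some smaller neighborhood of $\xi$.*

*Proof.* Let $B_\rho$ be the open ball of radius $\rho$ about $\xi$ in $\mathbb E$. By (C3) and (C1), for some $\rho>0$ the restriction of the given class to $Z\cap B_\rho$ is the image of a class

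$$\omega\in\tilde H^{j-1}(U'\cap B_\rho).$$

We may take $\overline{B_\rho}\subset\Omega$. It suffices to show that $\omega$ vanishes on $U'\cap B_{\rho'}$ for some $\rho'>0$.

Put $p=L\xi$ and $C=(\xi+\Gamma_j)\cap B_\rho$. The set $C$ is convex. Its points satisfy $0\le t<1$. They also satisfy $\operatorname{dist}(v,tY)\le t\Delta$, since $Y$ is convex and $\delta_j\le\Delta$. Thus

$$(3.2)\qquad \{\xi'\in C:\ L\xi'\in K\}=Z\cap C\subset U'\cap B_\rho .$$

There is a continuous map $\pi:W_j\to P_j$ with $L(1,\pi(w))=w$. Indeed, near $w_0=u_0+v_0$, where $(u_0,v_0)\in P_j$, the map $w\mapsto(u_0,w-u_0)$ has this property. Since $P_j$ is convex, these local maps can be combined by a partition of unity.

Let $h_0=\rho/\sup_{q\in P_j}\|(1,q)\|$, $W=W_j$ and $W'=W_{j-1/2}$. Form $T$ and $T_h$ as in Theorem 2.2, and define

$$\sigma:T\to Z\cap C,\qquad\sigma(h,w)=\xi+h(1,\pi(w)).$$

By (3.1), and because $\xi\in Z\cap\Omega$, the data $p,j,h_0,W',W$ are of the kind allowed in Theorem 2.2. Its conclusion being false, there is $h\in(0,h_0)$ such that

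$$(3.3)\qquad(\sigma^*\omega)|_{T_h}=0 .$$

Fix $e\in\Gamma_{j-1}$ with $t(e)=1$. For $\eta\in(0,h)$ put

$$U_1=U'\cap(\xi-\eta e+\Gamma_{j-1}),\qquad U_2=U_1\cap\{t>t(\xi)+h-\eta\},$$

$$Q=U_1\cap\{t<t(\xi)+h\},\qquad S=Q\cap U_2 .$$

Points of $Q$ have the form $\xi-\eta e+\tau(1,q)$ with $q\in P_{j-1}$ and $0<\tau<h+\eta$. For points of $S$ we also have $\tau>h$, so they equal $\xi+h(1,q)+O(\eta)$, uniformly in $q$. By (3.1) and $h<h_0$, we can fix $\eta$ so small that

$$Q\subset B_\rho,\qquad S\subset C,\qquad(L\xi'-p)/h\in W'\quad\forall\xi'\in S.$$

The formula $\kappa(\xi')=(h,(L\xi'-p)/h)$ then defines a continuous map $\kappa:S\to T_h$. The points $\xi'$ and $\sigma\kappa(\xi')$ both lie in $C$ and have the same image under $L$. By (3.2), the segment joining them lies in $Z\cap C$. So the inclusion of $S$ in $Z\cap C$ is homotopic to $\sigma\kappa$, and (3.3) gives $\omega|_S=0$.

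Now $U_1$ and $U_2$ are $(j-1)$-open, and $U_1\setminus U_2\subset Q\subset B_\rho$. Hence $(U_1,U_2)$ is a $(j-1)$-pair. Since $U_1=Q\cup U_2$, (C2) and $(\mathrm S_{j-1})$ give

$$\check H^{j-1}(Q,S)\cong\check H^{j-1}(U_1,U_2)=0 .$$

By (C1), the restriction $\tilde H^{j-1}(Q)\to\tilde H^{j-1}(S)$ is injective, so $\omega|_Q=0$. Finally, $Q$ is the intersection of $U'$ with an open neighborhood of $\xi$. It therefore contains $U'\cap B_{\rho'}$ for some $\rho'>0$. □

**Lemma 3.** *For $0\le j\le k$, $(\mathrm S_{j-1})$ implies $(\mathrm S_j)$.*

*Proof.* Let $(U,U')$ be a $j$-pair, and let $\theta\in\mathcal C^j(U)$ be a cocycle vanishing on $U'$. Consider all $(U'',\beta)$ such that $U''$ is $j$-open and

$$U'\subset U''\subset U,\qquad\beta\in\mathcal C^{j-1}(U''),\qquad\beta|_{U'}=0,\qquad\mathrm d\beta=\theta|_{U''}.$$

Order them by extension. One such element is $(U',0)$, and chains have upper bounds because sections glue. By Zorn's lemma there is a maximal element $(U'',\beta)$. We must show that $U''=U$.

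Suppose not. Apply Lemma 1 to the $j$-pair $(U,U'')$ to obtain $\xi$ and the sets $O_n$. By flabbiness, $\beta$ extends to a section $\bar\beta$ over $U$. The cocycle $\theta'=\theta-\mathrm d\bar\beta$ vanishes on $U''$.

By Lemma 2, there are an open neighborhood $N\subset U$ of $\xi$ and a section $\gamma\in\mathcal C^{j-1}(N)$, vanishing on $N\cap U''$, with $\mathrm d\gamma=\theta'|_N$. Extend $\gamma$ by zero to $N\cup U''$. On this set $\mathrm d(\bar\beta+\gamma)=\theta$. For large $n$ we have $O_n\subset N\cup U''$. The restriction of $\bar\beta+\gamma$ to the $j$-open set $U''\cup O_n$ then properly extends $\beta$, contradicting maximality. □

Thus $(\mathrm S_k)$ holds. To contradict it, set

$$A=\{(t,u,v)\in Z:\ u\in(1-t)\lambda_kX\},\qquad Z_0=Z\setminus A .$$

The closed set $\{t\le1,\ u\in(1-t)\lambda_kX\}$ in $\mathbb E$ is stable under subtraction of elements of $\Gamma_k$, by convexity of $X$. Hence $Z_0$ is $k$-open.

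Let $M=\sup_D\|d\|$. For $\xi\in A$ we have $\operatorname{dist}(L\xi,[X,Y])\le\Delta<\epsilon$, and

$$2\Delta<\operatorname{dist}(L\xi,Y)\le(1-t(\xi))M+\Delta .$$

So $t$ is bounded away from $1$ on $A$, and $\overline A\subset\Omega$. Therefore $(Z,Z_0)$ is a $k$-pair. By $(\mathrm S_k)$ and (C1), every class in $\tilde H^{k-1}(Z_0)$ extends to $Z$.

Let $\Sigma$ be the relative boundary of $X$. The map $x\mapsto(0,x,0)$ sends $X$ into $Z$ and $\Sigma$ into $Z_0$. The map $(t,u,v)\mapsto u$ sends $Z_0$ into $V\setminus\{0\}$. Their composite on $\Sigma$ is the inclusion $\Sigma\to V\setminus\{0\}$, which is a homotopy equivalence. (For $k=0$ both sets are empty.)

Pull a generator of $\tilde H^{k-1}(V\setminus\{0\})=\mathbb Z$ back to $Z_0$, extend it to $Z$, and pull the result back to $X$. We obtain a class in $\tilde H^{k-1}(X)=0$ whose restriction to $\Sigma$ is nonzero. This contradiction proves Theorem 2.2. □

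## 4. THE DIFFERENTIABLE CASE

In finite dimensions, the hypotheses of the elementary mean value theorem are enough for (1.1).

**Theorem 4.1.** *Let $X,Y\subset\mathbb R^n$ be nonempty, compact and convex, and suppose that $[X,Y]$ has nonempty interior. Let $f:[X,Y]\to\mathbb R$ be continuous, and differentiable in the interior. Then for each $r<\min_Yf-\max_Xf$ there is an interior point $z$ of $[X,Y]$ satisfying* (1.1).

*Proof.* Extend $f$ by $+\infty$, and fix an interior point $w$ of $[X,Y]$. For $\lambda\in(0,1)$ put $X'=\lambda X+(1-\lambda)w$ and $Y'=\lambda Y+(1-\lambda)w$. For $\lambda$ near $1$, uniform continuity gives $\lambda r<\min_{Y'}f-\max_{X'}f$. For small $\epsilon$, the set $[X',Y']+\epsilon B$ lies in the interior of $[X,Y]$, where $f$ is convex to first order.

Corollary 2.1 provides $z$ in this set and $\zeta\in\partial^\pi f(z)$ with $\lambda r<\langle\zeta,\lambda(y-x)\rangle$ for all $x\in X$ and $y\in Y$. Since $f$ is differentiable at $z$, we have $\zeta=f'(z)$. □

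If $[X,Y]$ has empty interior, the theorem applies within its affine hull.

**Example 4.1.** Let $X=[-1,1]\times\{0\}\times\{0\}$ and $Y=\{0\}\times[-1,1]\times\{1\}$, opposite edges of a tetrahedron. A focal point $p$ in the sense of [5] would have to satisfy $\operatorname{cone}(Y-p)=\operatorname{cone}(Y-X)$. There is none, since the first cone is at most two-dimensional and the second is three-dimensional. Nevertheless, if $f$ is differentiable, negative on $X$ and positive on $Y$, Theorem 4.1 gives a point inside the tetrahedron at which

$$f_3'>|f_1'|+|f_2'| .$$

We also obtain an approximate form, for differentiable functions, of the sandwich theorem of Lewis and Ralph [12].

**Theorem 4.2.** *Let $f:E\to\mathbb R$ be Fréchet differentiable, and let $X,Y\subset E$ be nonempty, compact and convex. Let $\varphi:X\to\mathbb R$ be continuous and convex, and $\chi:Y\to\mathbb R$ continuous and concave. Suppose that $f\le\varphi$ on $X$ and $\chi\le f$ on $Y$. Then for each $\epsilon>0$ there is $z\in[X,Y]+\epsilon B$ such that*

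$$\chi(y)-\varphi(x)-\epsilon\le\langle f'(z),y-x\rangle\quad\forall x\in X,\ \forall y\in Y.$$

*Proof.* The sets

$$\{(x,s):x\in X,\ \varphi(x)\le s\le\max\varphi\},\qquad\{(y,s):y\in Y,\ \min\chi-\epsilon\le s\le\chi(y)-\epsilon\}$$

are compact and convex. The first lies in $\operatorname{epi}f$ and the second is disjoint from it. Apply Theorem 2.2 to obtain $p=(z,s)$. By Proposition 2.1 and Remark 2.1, $f$ has no ridges, so $j=0$ and $T$ is empty. Thus, for $h\in(0,h_0)$,

$$f(z+h(y-x))>s+h\big(\chi(y)-\epsilon-\varphi(x)\big).$$

Use $s\ge f(z)$, divide by $h$, and let $h\downarrow0$. □

## 5. A REFINEMENT IN THE LIPSCHITZ CASE

For Lipschitz functions, Theorem 2.2 produces a single linear functional even in the presence of ridges. Let $f:E\to\mathbb R$ be locally Lipschitz, and define

$$f^\diamond(z;d)=\sup_{R>0}\ \limsup_{h\downarrow0}\ \sup_{\|v\|\le R}\frac{f(z+hv+hd)-f(z+hv)}h,$$

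$$\partial^\diamond f(z)=\{\zeta\in E^*:\ \langle\zeta,d\rangle\le f^\diamond(z;d)\ \ \forall d\in E\}.$$

The function $f^\diamond(z;\cdot)$ is positively homogeneous (rescale $h$) and subadditive (translate $v$). It is bounded above by Clarke's directional derivative. So $\partial^\diamond f(z)$ is a nonempty weak\* compact convex subset of Clarke's generalized gradient, with support function $f^\diamond(z;\cdot)$.

At a point of Fréchet differentiability, $\partial^\diamond f(z)=\{f'(z)\}$. For instance, for $u^2\sin(1/u)$ at $0$ it is $\{0\}$, while Clarke's generalized gradient is $[-1,1]$. In finite dimensions, compactness of balls and the Lipschitz condition allow the supremum over $v$ to be taken outside the upper limit, so $\partial^\diamond f$ is the Michel–Penot subdifferential [13]. For constructions of this type in Banach spaces, see Treiman [14].

**Theorem 5.1.** *Let $f:E\to\mathbb R$ be locally Lipschitz. Let $X,Y\subset E$ be nonempty and convex, with $X$ compact and $Y$ closed and bounded. For any $r<\hat r(Y,X)$ and $\epsilon>0$ there exist $z\in[X,Y]+\epsilon B$ and $\zeta\in\partial^\diamond f(z)$ such that*

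$$r<\langle\zeta,y-x\rangle\quad\forall x\in X,\ \forall y\in Y.$$

*If $E$ is finite-dimensional, $z$ can be taken in $[X,Y]$.*

*Proof.* Fix $\bar r\in(r,\hat r(Y,X))$, and put $c=\max_Xf$ and $D=Y-X$. Apply Theorem 2.2 to $K=\operatorname{epi}f$, $X\times\{c\}$ and $Y\times\{c+\bar r\}$. We obtain $p=(z,s)$, $W'$, $W$, $h_0$ and $\alpha$. We claim that

$$(5.1)\qquad f^\diamond(z;d)\ge\bar r\quad\forall d\in D.$$

Suppose instead that $\beta:=f^\diamond(z;d)<\bar r$ for some $d\in D$, and put $b=(d,\bar r)\in W$. Let $\ell$ be a Lipschitz constant for $f$ near $z$. Choose $R$ with $W\subset RB$, then $\eta\in(0,1]$ with $W'+(0,\eta)\subset W$, and $\Lambda>0$ with

$$\Lambda(\bar r-\beta)\ge(\ell+1)R+1.$$

For all small $h$ we have

$$(5.2)\qquad f(z+hv+h\tau d)\le f(z+hv)+h\tau\beta+h\eta\qquad(\|v\|\le R,\ 0\le\tau\le\Lambda).$$

Indeed, for each fixed $\tau$ this holds with $\eta/2$ in place of $\eta$, by the definition and homogeneity of $f^\diamond$. The Lipschitz condition reduces the general case to finitely many values of $\tau$.

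Fix such an $h$, small enough that $(1+\Lambda)h<h_0$ and that $\ell$ is a Lipschitz constant on $z+hRB$. For any $(v,\rho)\in W$, (5.2) gives

$$f(z+hv+h\Lambda d)\le s+h(\ell R+\Lambda\beta+1)\le s+h(\rho+\Lambda\bar r).$$

Hence $p+h(W+\Lambda b)\subset K$. So $T$ contains the nonempty convex set

$$C=\{(1+\Lambda)h\}\times\frac{W+\Lambda b}{1+\Lambda}.$$

We now deform $T_h$ into $C$ within $T$. First move $(h,w)$ linearly to $(h,w+(0,\eta))$. This stays in $T$ because $K$ is an epigraph. Then follow the path

$$\tau\mapsto\Big((1+\tau)h,\ \frac{w+(0,\eta)+\tau b}{1+\tau}\Big),\qquad0\le\tau\le\Lambda .$$

Its second component lies in $W$ by convexity. Also $p+h(w+(0,\eta)+\tau b)\in K$, by (5.2) and the relations $p+hw\in K$ and $\beta<\bar r$. So the path stays in $T$, and it ends in $C$. Since $C$ has no reduced cohomology in any degree, $\alpha|_{T_h}=0$. This contradiction proves (5.1).

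The minimax theorem, applied to the weak\* compact convex set $\partial^\diamond f(z)$ and the convex set $D$, now gives

$$\max_{\zeta\in\partial^\diamond f(z)}\ \inf_{d\in D}\langle\zeta,d\rangle=\inf_{d\in D}f^\diamond(z;d)\ge\bar r>r .$$

Finally, let $E$ be finite-dimensional. Restrict $f$ to the affine hull of $[X,Y]$, and contract $X$ and $Y$ toward a relative interior point, as in the proof of Theorem 4.1. The argument above, with $\lambda\bar r$ in place of $\bar r$, yields (5.1) for the restricted function at a point $z\in[X,Y]$. Passing from the restriction back to $f$ can only increase $f^\diamond(z;d)$. So (5.1) holds for $f$, and the minimax theorem applies as before. □

**Remark 5.1.** In infinite dimensions our theorems place $z$ only within $\epsilon$ of $[X,Y]$. For Lipschitz functions in that setting, Theorem 5.1 therefore improves the subdifferential of [4] but gives a weaker localization. We also make no assertion about the limiting value $r=\hat r(Y,X)$. The usual passage to the limit needs a closed graph, which $f'$ and $\partial^\diamond f$ need not have.
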